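\documentclass[a4paper]{article}
\usepackage[total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Pb}{P}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{U}}
\newcommand{\Qdp}{\Q^{\mathrm{dp}}}
\newcommand{\Qobl}{\Q^{\mathrm{obl}}}
\newcommand{\Qg}{\Q^{\gamma}}
\newcommand{\xobl}{x^{\mathrm{obl}}}
\newcommand{\wh}{\widehat W}
\newcommand{\Dh}{\widehat\Delta}
\newcommand{\Dt}{\widetilde\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\amin}{\alpha^{\min}}
\newcommand{\amax}{\alpha^{\max}}

\title{Fair Selection with Differential Variance\\ Beyond the Normal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
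A decision maker ranks candidates by a score that is noisier for one group than for another. Emelianov, Gast, Gummadi and Loiseau showed that, when quality and noise are normal, bringing the groups' selection rates closer together can raise the quality of the selection. They left other distributions open. We treat them here, mainly for groups that share a quality distribution. If quality and noise are symmetric and log-concave and scores are unbiased, we prove that tightening the fairness constraint never lowers utility, at any budget. With normal noise, symmetry is necessary for this conclusion. Without symmetry, every log-concave quality distribution still gives a strict gain outside an explicit interval of budgets. Both positive results have versions for biased scores. Finally, for unbiased scores with normal noise and an \emph{arbitrary} nonnegative quality, demographic parity keeps at least a fraction $2(\sqrt2-1)\approx0.828$ of the utility of ranking by score. This constant is optimal, and it holds for any number of groups.
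\end{abstract}

\section{Introduction}

\paragraph{Fairness mechanisms and the quality of a selection}
Rules such as the four-fifths rule and demographic parity limit how much selection rates may differ between groups. For a decision maker who uses all information optimally, such a constraint can only have a cost. For one who ranks candidates by an imperfect score, it may correct an error. Kleinberg and Raghavan \cite{KR} made this point for biased scores. Emelianov, Gast, Gummadi and Loiseau \cite{EGGL20,EGGL} showed that it also applies to unbiased scores whose noise level depends on the group, a situation known as \emph{differential variance}.

Their baseline is the \emph{group-oblivious} algorithm, which applies one score threshold to everybody. Their fairness mechanism is the \emph{$\gamma$-rule}, under which the ratio of the two selection rates must lie in $[\gamma,1/\gamma]$. The main theorem of \cite{EGGL} (Theorem~3 there) gives conditions under which this rule improves on the baseline for all budgets outside an explicit interval. The interval is the single point $1/2$ when the groups differ only in their noise level.

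\paragraph{The role of normality}
That theorem assumes normal quality and normal noise, and its proof uses the linear formula for the posterior mean. The authors of \cite{EGGL} name the non-normal case as an unresolved difficulty. Their simulations with uniform, Beta and Pareto qualities mostly show gains, but also small losses. This raises two questions. For which distributions is a gain guaranteed? When it is not, how large can the loss be?

\paragraph{Overview of our results}
We use the large-population model of \cite{EGGL}. For this overview, suppose that the groups have the same quality distribution and that scores are unbiased.
\begin{enumerate}
\item If quality and noise have symmetric log-concave densities, utility is nondecreasing in $\gamma$ for every budget and all noise levels and group sizes (Theorem~\ref{thm:main}). This covers any combination of normal, uniform, logistic and Laplace laws.
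\item If the noise is normal and the quality is log-concave, with no symmetry, demographic parity gives a strict gain outside an explicit interval of budgets (also Theorem~\ref{thm:main}). The interval consists of the budgets whose threshold comes within two noise standard deviations of the mode of the scores, at some noise level between those of the two groups.
\item With normal noise, if demographic parity never loses utility, then the quality is symmetric and unimodal (Theorem~\ref{thm:converse}). Among log-concave qualities, symmetry is therefore the exact condition.
\item With normal noise and any nonnegative quality, the $\gamma$-rule keeps at least a fraction $2(\sqrt2-1)$ of the group-oblivious utility. No larger constant is valid for demographic parity (Theorem~\ref{thm:bound}).
\end{enumerate}
Theorem~\ref{thm:main} also allows arbitrary additive biases. The first two results rest on one identity. Let $\theta(\sigma)$ be the threshold that selects a given fraction of a group with noise level $\sigma$. A candidate at that threshold has expected quality $\theta(\sigma)-\sigma\theta'(\sigma)$. It therefore suffices to show that $\theta$ is increasing and convex, which needs no formula for the posterior mean.

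\paragraph{Organization of the paper}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:analysis} states the theorems. Section~\ref{sec:cases} covers group-dependent quality, more than two groups, and examples. Proofs that are only sketched in the text are given in full in Appendix~\ref{app}.

\paragraph{Related work}
Group-dependent precision goes back to Phelps \cite{Phelps}. The work closest to ours is \cite{EGGL20,EGGL}. We take from it the model and the concavity argument behind Lemma~\ref{lem:criterion}. Later papers study test-optional admissions \cite{GLM} and strategic candidates \cite{EGL}, again in normal models. Celis, Kumar, Vishnoi and Xu \cite{CKVX} allow log-concave utilities under multiplicative bias, and examine differential variance by simulation. Selection under unequal noise is also studied in empirical Bayes ranking \cite{HN,GK}, where the aim is to design a good ranking rule.

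Vaeth \cite{Vaeth} proves that, for symmetric log-concave priors, less precise noise moves the posterior mean toward the prior mean at a fixed \emph{score}. We need a comparison at a fixed \emph{rank} within the group. It does not follow from the fixed-score comparison, because at a given rank the noisier group has the more extreme score.

For symmetric laws, the convexity of $\theta$ is a known geometric fact. It is the floating body theorem of Meyer and Reisner \cite{MR} and of Ball, in its form for measures (see Bobkov \cite{Bobkov}), which has also been used in chance-constrained optimization \cite{LLS}. Our contribution in that case is the link with posterior means and selection. For asymmetric laws convexity can fail, and we prove that it holds in the upper tail. That proof starts from the doubling of variables that Brascamp and Lieb \cite{BL} used for log-concave functions.

\section{Model and selection algorithms}
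\label{sec:model}

\subsection{Qualities and scores}

There is a continuum of candidates, as in the large-population limit of \cite{EGGL}. Groups $A$ and $B$ have shares $p_A,p_B>0$ with $p_A+p_B=1$, and a fraction $\alpha\in(0,1)$, the \emph{budget}, is selected. A candidate of group $G$ has an integrable, nonconstant quality $W_G$ and a score
\[
\wh_G=W_G-\beta_G+\sigma_G\eps .
\]
Here $\beta_G\in\R$ is a bias and $\sigma_G>0$. The noise $\eps$ is independent of $W_G$ and has an even log-concave density. We call a random variable log-concave if it has a log-concave density. Throughout, either both qualities are log-concave, or $\eps$ is standard normal. In both cases $\wh_G$ has a continuous density that is positive exactly on an open interval.

We say that the quality is \emph{common} if $W_A$ and $W_B$ have the law of a single variable $W$. In that case we take $\sigma_A>\sigma_B$.

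For $x\in(0,1)$, define the \emph{threshold} $\theta_G(x)$ and the \emph{marginal quality} $M_G(x)$ by
\[
\Pb\big(\wh_G\ge\theta_G(x)\big)=x,\qquad M_G(x)=\E\big[W_G\mid \wh_G=\theta_G(x)\big].
\]
Both are continuous in $x$. The translates of a log-concave density have monotone likelihood ratios, so $\E[h(W_G)\mid\wh_G=y]$ is nondecreasing in $y$ whenever $h$ is nondecreasing. In particular $M_G$ is nonincreasing. For normal noise it is strictly decreasing, since the posterior mean has derivative $\operatorname{Var}(W_G\mid\wh_G=y)/\sigma_G^2>0$.

\subsection{Selection algorithms and the $\gamma$-rule}

Every algorithm below takes the top fraction $x_G$ of group $G$ by score, where $p_Ax_A+p_Bx_B=\alpha$. Its utility is the mean quality of those selected:
\[
\Q(x_A)=\frac{p_AL_A(x_A)+p_BL_B(x_B)}{\alpha},\qquad L_G(x)=\int_0^xM_G(r)\,dr .
\]
Hence
\begin{equation}\label{eq:Uprime}
\Q'(x_A)=\frac{p_A}{\alpha}\big(M_A(x_A)-M_B(x_B)\big),
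\end{equation}
and $\Q$ is concave, strictly so for normal noise.

A \emph{Bayesian-optimal} algorithm maximizes $\Q$. The \emph{group-oblivious} algorithm uses the same threshold in both groups; we write $\xobl_G$ for its rates and $\Qobl$ for its utility. For $\gamma\in[0,1]$, the $\gamma$-rule requires $x_A\ge\gamma x_B$ and $x_B\ge\gamma x_A$, that is,
\[
\frac{\gamma\alpha}{\gamma p_A+p_B}\le x_A\le\frac{\alpha}{p_A+\gamma p_B}.
\]
The \emph{$\gamma$-fair group-oblivious} algorithm uses the point $x_A^\gamma$ of this interval nearest to $\xobl_A$, and has utility $\Qg$. As $\gamma$ goes from $0$ to $1$, the rate $x_A^\gamma$ moves monotonically from $\xobl_A$ to $\alpha$. The case $\gamma=1$ is \emph{demographic parity}, with utility $\Qdp=\Q(\alpha)$.

We say that the $\gamma$-rule is \emph{beneficial} at a budget if $\Qg$ is nondecreasing in $\gamma$, so that
\[
\Qdp\ge\Qg\ge\Qobl .
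\]
It is \emph{strictly beneficial} if also $\Qdp>\Qg$ for all $\gamma<1$. It is \emph{harmful} if $\Qdp<\Qg\le\Qobl$ for all $\gamma<1$.

\subsection{Summary of main notation}

\begin{center}
\begin{tabular}{ll}
\toprule
$\theta_G(x)$, $M_G(x)$ & threshold and marginal quality of group $G$ at rate $x$\\
$\Dh(\alpha)=\theta_A(\alpha)-\theta_B(\alpha)$ & gap in thresholds under demographic parity\\
$\Dt(\alpha)=M_A(\alpha)-M_B(\alpha)$ & gap in marginal qualities under demographic parity\\
$\theta(\sigma,x)$, $M(\sigma,x)$ & threshold and marginal quality for the score $W+\sigma\eps$\\
$\phi$, $\Phi$ & standard normal density and distribution function\\
\bottomrule
\end{tabular}
\end{center}

\section{Analysis of the model}
\label{sec:analysis}

We first reduce the effect of the $\gamma$-rule to the signs of $\Dh$ and $\Dt$. This step is the argument of \cite{EGGL}, stated without normality.

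\begin{lemma}\label{lem:criterion}
The difference $\xobl_A-\alpha$ has the sign of $\Dh(\alpha)$, and $\Q'(\alpha)$ has the sign of $\Dt(\alpha)$. Moreover:
\begin{enumerate}[(i)]
\item If $\Dh(\alpha)\Dt(\alpha)\le0$, the $\gamma$-rule is beneficial at $\alpha$. It is strictly beneficial if, in addition, the noise is normal and $\Dh(\alpha)\ne0$.
\item If $\Dh(\alpha_*)=0\ne\Dt(\alpha_*)$, the $\gamma$-rule is harmful at every $\alpha$ close enough to $\alpha_*$ with $\Dh(\alpha)\Dt(\alpha)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
To meet the budget, the group-oblivious threshold must lie between $\theta_A(\alpha)$ and $\theta_B(\alpha)$, strictly if they differ. This gives the first claim, and \eqref{eq:Uprime} gives the second.

For (i), suppose that $\Dh(\alpha)>0\ge\Dt(\alpha)$. By concavity, $\Q$ is nonincreasing on $[\alpha,\xobl_A]$, and strictly decreasing for normal noise. Also $x_A^\gamma>\alpha$ for $\gamma<1$. The case $\Dh(\alpha)<0$ is symmetric. If $\Dh(\alpha)=0$, then $\Qg$ is constant.

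For (ii), both group-oblivious rates tend to $\alpha_*$ as $\alpha\to\alpha_*$. For $\alpha$ near $\alpha_*$, the derivative \eqref{eq:Uprime} therefore has the sign of $\Dt(\alpha)$ on the whole segment from $\alpha$ to $\xobl_A$. So $\Q$ strictly increases as one moves from $\alpha$ to $\xobl_A$.
\end{proof}

When qualities and noise are normal, $\Dh$ and $\Dt$ are affine functions of $\Phi^{-1}(1-\alpha)$, and the lemma yields \cite[Theorem~3]{EGGL}. The task is to find their signs for other distributions.

\subsection{Discrimination of the baseline algorithms}

Let the quality $W$ be common and log-concave. We consider two cases, and define budgets $\alpha_-\le\alpha_+$ in each.
\begin{description}
\item[(S)] $W$ is symmetric about some point, and $\eps$ has any even log-concave density. Set $\alpha_-=\alpha_+=1/2$.
\item[(N)] $W$ is any log-concave variable, and $\eps$ is normal. With $c_\sigma$ the mode of $W+\sigma\eps$, set
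\[
\alpha_-=\min_{\sigma\in[\sigma_B,\sigma_A]}\Pb(W+\sigma\eps\ge c_\sigma+2\sigma),\qquad
\alpha_+=\max_{\sigma\in[\sigma_B,\sigma_A]}\Pb(W+\sigma\eps\ge c_\sigma-2\sigma).
\]
\end{description}
In case (N) the mode is unique and continuous in $\sigma$ (Appendix~\ref{app:N}), so $0<\alpha_-<\alpha_+<1$.

\begin{theorem}\label{thm:signs}
In cases \textup{(S)} and \textup{(N)} the following hold.
\begin{enumerate}[(i)]
\item $\Dh$ is nonincreasing, and strictly decreasing for normal noise. If $\beta_A=\beta_B$, then $\Dh\ge0$ on $(0,\alpha_-]$ and $\Dh\le0$ on $[\alpha_+,1)$.
\item For any biases, $\Dt\le0$ on $(0,\alpha_-]$ and $\Dt\ge0$ on $[\alpha_+,1)$. In case \textup{(S)} with normal noise, $\Dt$ vanishes only at $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
One has $M=\theta-\sigma\partial_\sigma\theta$. For $\alpha\le\alpha_-$, we show that $\theta(\cdot,\alpha)$ is nondecreasing and convex on $[\sigma_B,\sigma_A]$, so that $M(\cdot,\alpha)$ is nonincreasing. In case (S) this is the floating body theorem. In case (N), convexity amounts to saying that the score density times the posterior variance is nonincreasing in the score. We prove this beyond $c_\sigma+2\sigma$ from a differential inequality for the posterior variance. The full proof is in Appendices~\ref{app:identity}--\ref{app:signs}.
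\end{proof}

Thus, with equal biases and a small budget, the group-oblivious algorithm weakly favors the noisier group, while a Bayesian-optimal algorithm weakly favors the other one.

\subsection{The $\gamma$-rule increases the utility for log-concave quality}

By Theorem~\ref{thm:signs}, there is a cutoff $\alpha_0\in[0,1]$ such that $\Dh\ge0$ on $(0,\alpha_0)$ and $\Dh\le0$ on $(\alpha_0,1)$. It is the budget at which the group-oblivious algorithm switches from favoring $A$ to favoring $B$. If there are several such cutoffs, any of them may be used.

\begin{theorem}\label{thm:main}
Assume \textup{(S)} or \textup{(N)}, with any group shares, noise levels and biases. Let $\amin=\min\{\alpha_0,\alpha_-\}$ and $\amax=\max\{\alpha_0,\alpha_+\}$.
\begin{enumerate}[(i)]
\item The $\gamma$-rule is beneficial at every $\alpha\in(0,\amin)\cup(\amax,1)$. For normal noise it is strictly beneficial there:
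\[
\Qdp>\Qg\ge\Qobl\qquad\text{for all }\gamma<1 .
\]
\item If $\beta_A=\beta_B$, one can take $\amin=\alpha_-$ and $\amax=\alpha_+$, and the rule is also beneficial at these two budgets. In case \textup{(S)} it is then beneficial at every budget.
\item In case \textup{(S)} with normal noise, if $\beta_A\ne\beta_B$ and $0<\alpha_0<1$, the rule is harmful on a nonempty open subinterval of $(\amin,\amax)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:signs}, $\Dh\ge0\ge\Dt$ below $\amin$ and $\Dh\le0\le\Dt$ above $\amax$. For normal noise, $\Dh$ is strictly decreasing and so does not vanish there. With equal biases, $\alpha_0$ can be chosen in $[\alpha_-,\alpha_+]$, and $\Dh\Dt\le0$ at both endpoints. Parts (i) and (ii) now follow from Lemma~\ref{lem:criterion}(i).

In (iii), $\Dh(\alpha_0)=0$ while $\Dh(1/2)=\beta_B-\beta_A\neq0$, so $\alpha_0\ne1/2$. Hence $\Dt(\alpha_0)\ne0$, and $\Dh\Dt>0$ strictly between $\alpha_0$ and $1/2$. Apply Lemma~\ref{lem:criterion}(ii).
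\end{proof}

In case (N) the interval $(\alpha_-,\alpha_+)$ is short when the noise is small, provided $W$ has a unique mode $c$. Indeed, the score densities converge in $L^1$ to the density of $W$ as $\sigma\to0$. This forces $c_\sigma\to c$, so both $\alpha_-$ and $\alpha_+$ tend to $\Pb(W\ge c)$ as $\sigma_A\to0$.

\subsection{Symmetry is necessary for a gain at every budget}

Some budgets must be excluded in case (N). In fact, every asymmetric quality distribution produces a loss for some parameters.

\begin{theorem}\label{thm:converse}
Let the noise be normal, let $\beta_A=\beta_B$, and let $W$ be any common quality. Fix $p_A$. If $\Qdp\ge\Qobl$ for all $\sigma_A>\sigma_B>0$ and all $\alpha$, then $W$ is symmetric and unimodal.

In particular, for log-concave $W$, the $\gamma$-rule is beneficial for all noise levels and budgets if and only if $W$ is symmetric.
\end{theorem}

\begin{proof}[Proof sketch]
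By Lemma~\ref{lem:criterion}(ii), $\Dt$ must vanish wherever $\Dh$ changes sign. Letting $\sigma_A$ tend to $\sigma_B$, we find that a nondegenerate critical point of the score density cannot move as the noise grows. Such a point is a center of symmetry of $W$. A degenerate critical point would split into several nondegenerate ones at a lower noise level, which is impossible. The full proof is in Appendix~\ref{app:converse}.
\end{proof}

\subsection{A sharp bound on the loss for arbitrary quality}

We now drop all assumptions on the shape of the quality distribution. For a function $h$, let $\Qg_h$, $\Qdp_h$ and $\Qobl_h$ denote the mean of $h(W)$ among the candidates selected by each algorithm.

\begin{theorem}\label{thm:bound}
Let the noise be normal, let $\beta_A=\beta_B$, and let $W$ be any common quality. Put $\kappa=2(\sqrt2-1)$. For all group shares, noise levels and budgets, all $\gamma\in[0,1]$ and every nondecreasing $h\ge0$,
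\[
\Qg_h\ge\kappa\,\Qobl_h .
\]
In particular, $\Qg\ge\kappa\,\Qobl$ whenever $W\ge0$. The infimum of $\Qdp/\Qobl$ over all such instances with $W\ge0$ equals $\kappa$.
\end{theorem}

\begin{proof}[Proof sketch]
An $A$-score is distributed as a $B$-score plus independent normal noise. We can thus view both algorithms as selection probabilities that depend on a single variable, the $B$-score. If parity removes $B$-candidates, we use the fact that the extra noise keeps a score above the threshold with probability at least $1/2$. If parity removes $A$-candidates, the budget constraint limits how far their threshold can rise, and the claim reduces to an inequality for $\Phi$. A two-valued quality approaches the bound. The full proof is in Appendix~\ref{app:bound}.
\end{proof}

Indicator functions $h$ give a guarantee at all quality levels at once. For every $w$, the $\gamma$-rule selects at least $82.8\%$ as many candidates of quality above $w$ as the group-oblivious algorithm does.

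\section{Notable cases and extensions}
\label{sec:cases}

\subsection{Group-dependent quality distributions}

\begin{corollary}
Let $W_G=\mu_G+\eta_GW$, where $W$ has an even log-concave density. Assume that $\mu_A\le\mu_B$, $0<\eta_A\le\eta_B$ and $\sigma_A/\eta_A\ge\sigma_B/\eta_B$. For any biases, the $\gamma$-rule is beneficial at every budget $\alpha\le1/2$ at which $\xobl_A\ge\xobl_B$.
\end{corollary}

\begin{proof}
We have $M_G(\alpha)=\mu_G+\eta_GM(\sigma_G/\eta_G,\alpha)$. The function $M(\cdot,\alpha)$ is nonincreasing by Theorem~\ref{thm:signs}, and $M(\sigma,\alpha)\ge M(\sigma,1/2)=0$. Hence $\Dt(\alpha)\le0\le\Dh(\alpha)$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

The condition on the means cannot be dropped. Let $W$ be uniform on $[-1,1]$, with $\eta_A=\eta_B=1$, $\mu_A>\mu_B$, $\sigma_A>\sigma_B$ and normal noise. As $\alpha\to0$, we have $\xobl_B/\xobl_A\to0$, and the selected members of each group have quality near the top of its support. Thus
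\[
\Qobl\to\mu_A+1,\qquad \Qdp\to p_A\mu_A+p_B\mu_B+1,
\]
and parity loses utility at all small budgets. For normal qualities with the same means and variances, it gains at all small budgets \cite[Theorem~3]{EGGL}. That feature of the normal model does not carry over.

\subsection{More than two groups}

\begin{corollary}
Consider any finite number of groups with common quality, equal biases and noise levels in $[\sigma_B,\sigma_A]$. In cases \textup{(S)} and \textup{(N)}, $\Qdp\ge\Qobl$ for all $\alpha\in(0,\alpha_-]\cup[\alpha_+,1)$. For normal noise and arbitrary quality, $\Qdp_h\ge\kappa\,\Qobl_h$ for all $\alpha$ and all nondecreasing $h\ge0$.
\end{corollary}

\begin{proof}
Fix $\alpha$, the group-oblivious threshold and the rates $x_G$ that it induces. Consider the polytope of share vectors $p\ge0$ with $\sum_Gp_G=1$ and $\sum_Gp_Gx_G=\alpha$. Neither algorithm changes its thresholds as $p$ varies in this polytope, so both utilities are linear in $p$. It suffices to check the vertices, each of which has at most two nonzero coordinates. If only one noise level is present, the algorithms coincide. Otherwise apply Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:bound}. In case (N), note that narrowing the range of noise levels can only shrink $(\alpha_-,\alpha_+)$.
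\end{proof}

\subsection{Examples}

In these examples the noise is normal, the quality is common and there is no bias.

\paragraph{The distributions simulated in \cite{EGGL}}
For uniform quality, parity never loses utility. For the Beta$(2,5)$ and Pareto laws, Theorem~\ref{thm:converse} shows that losses occur for some parameters, even in an infinite population. For Beta$(2,5)$ they are confined to $(\alpha_-,\alpha_+)$. Theorem~\ref{thm:bound} bounds them in both cases.

\paragraph{Symmetry and unimodality do not suffice}
Let $L^0(x)$ be the total quality of the best fraction $x$ of a group, with ties broken independently of the noise. Ranking by score maximizes the total score, so
\begin{equation}\label{eq:smallnoise}
L^0(x)-\sigma_G\E|\eps|\le L_G(x)\le L^0(x).
\end{equation}
Let $W$ be $0$ with probability $1/2$ and standard normal otherwise. Take $p_A=1/2$, $\alpha=0.4$, $\sigma_A=1$ and $\sigma_B\to0$. In the limit, a fixed positive threshold selects less than $3/8$ of the population, and a fixed negative one more than $5/8$. So the group-oblivious threshold tends to $0$, and $(\xobl_A,\xobl_B)\to(0.5,0.3)$. Since $L^0$ is constant on $[1/4,3/4]$,
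\[
\alpha(\Qobl-\Qdp)\to\frac12\int_{0.4}^{0.5}M_A(x)\,dx>0 .
\]
Hence log-concavity of $W$ in case (S) cannot be weakened to unimodality.

\paragraph{The gain from parity is unbounded}
Let $W$ be Bernoulli with mean $\alpha<p_A/2$, and let $\sigma_A\to\infty$ and $\sigma_B\to0$. In the limit the group-oblivious algorithm selects only $A$-candidates, at random, so $\Qobl\to\alpha$. By \eqref{eq:smallnoise}, $\liminf\Qdp\ge p_B$. So Theorem~\ref{thm:bound} has no counterpart with the two algorithms exchanged.

\section{Conclusion}

The benefit of the $\gamma$-rule under differential variance does not depend on normality. With common quality and unbiased scores, it holds at every budget for symmetric log-concave laws. With normal noise, it holds outside an explicit interval for all log-concave qualities, and for arbitrary nonnegative quality the worst relative loss from parity is exactly $3-2\sqrt2\approx17.2\%$.

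Several questions remain. Outside the log-concave class, we have not determined which symmetric unimodal laws make the rule beneficial at every budget. We do not claim that the margin $2\sigma$ in case (N) is optimal, or that $\kappa$ is optimal for a fixed $\gamma<1$. Like the theorems of \cite{EGGL}, our results concern the large-population limit.

\appendix

\section{Omitted proofs}
\label{app}

A bias shifts $\theta_G$ by $-\beta_G$ and leaves $M_G$ unchanged, so we work with the unbiased scores $W+\sigma\eps$. In Appendices~\ref{app:identity}--\ref{app:signs}, $W$ has a log-concave density $g$, and $f_\sigma$ is the density of $W+\sigma\eps$.

\subsection{Thresholds and marginal quality}
\label{app:identity}

\begin{lemma}\label{lem:identity}
The function $\theta(\cdot,\alpha)$ is continuously differentiable on $(0,\infty)$, and
\begin{equation}\label{eq:identity}
\partial_\sigma\theta=\E[\eps\mid W+\sigma\eps=\theta],\qquad M=\theta-\sigma\,\partial_\sigma\theta .
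\end{equation}
The derivative $\partial_\sigma\theta$ is nonincreasing in $\alpha$. If $\theta(\cdot,\alpha)$ is convex on an interval, then $M(\cdot,\alpha)$ is nonincreasing on that interval.
\end{lemma}

\begin{proof}
The density $g$ is bounded and has at most two discontinuities, and $\eps$ is integrable and has a density. By dominated convergence, $\Pb(W+\sigma\eps\ge y)$ has the continuous partial derivatives $\E[\eps\,g(y-\sigma\eps)]$ in $\sigma$ and $-\E[g(y-\sigma\eps)]=-f_\sigma(y)$ in $y$. Since $f_\sigma(\theta)>0$, the implicit function theorem gives the first identity. The second holds because $W=\theta-\sigma\eps$ when the score equals $\theta$.

As $g$ is log-concave, the conditional law of $\eps$ given $W+\sigma\eps=y$ increases with $y$ in the likelihood ratio order. So $\partial_\sigma\theta$ is nonincreasing in $\alpha$. (This is a form of the classical link between log-concavity and dispersion \cite{LT}.)

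Finally, if $\theta$ is convex on $[\sigma,\tau]$, then
$\theta(\tau)-\tau\theta'(\tau)\le\theta(\sigma)-\sigma\theta'(\tau)\le\theta(\sigma)-\sigma\theta'(\sigma)$.
\end{proof}

\subsection{Convexity of the threshold in case (S)}

The next lemma is the known floating body theorem \cite{MR,Bobkov} in our notation. For completeness we derive it, by an argument attributed to Ball, from two results. First, marginals of log-concave functions are log-concave \cite{Prekopa}. Second, if $\psi$ is an even log-concave probability density on $\R^2$, then $e\mapsto\big(\int_\R\psi(re)\,dr\big)^{-1}$ is a norm on $\R^2$ \cite{Ball}.

\begin{lemma}\label{lem:S}
If $g$ is even and $\alpha<1/2$, then $\theta(\cdot,\alpha)$ is convex and nondecreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
For every real $\sigma$, define $\theta(\sigma)>0$ by $\Pb(|W+\sigma\eps|\le\theta(\sigma))=1-2\alpha$. This is an even extension of $\theta(\cdot,\alpha)$, so it suffices to prove that it is convex.

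Take $\sigma_0\ne\sigma_1$ and $t_i=\theta(\sigma_i)$. For $\lambda\in[0,1]$ put $(\sigma_\lambda,t_\lambda)=(1-\lambda)(\sigma_0,t_0)+\lambda(\sigma_1,t_1)$. Let $V$ be uniform on $[-1,1]$ and independent of $(W,\eps)$, and set
\[
Y_\lambda=W+\sigma_\lambda\eps+t_\lambda V=(1-\lambda)Y_0+\lambda Y_1 .
\]
The pair $(Y_0,Y_1)$ has an even log-concave density $\psi$. Computing the log-concave density of $Y_\lambda$ at the interior point $0$ in two ways gives
\[
\frac{\Pb(|W+\sigma_\lambda\eps|\le t_\lambda)}{2t_\lambda}=\int_\R\psi\big(r(\lambda,\lambda-1)\big)\,dr .
\]
By Ball's theorem the reciprocal is convex in $\lambda$. Therefore
\[
\frac{2t_\lambda}{\Pb(|W+\sigma_\lambda\eps|\le t_\lambda)}\le\frac{2(1-\lambda)t_0+2\lambda t_1}{1-2\alpha}=\frac{2t_\lambda}{1-2\alpha},
\]
which means that $\theta(\sigma_\lambda)\le t_\lambda$.
\end{proof}

\subsection{Convexity of the threshold in case (N)}
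\label{app:N}

Let $\eps$ be normal. With primes denoting derivatives in the score $y$, put
\[
s=(\log f_\sigma)',\qquad u=-\sigma^2s',\qquad v=1-u .
\]
Differentiating the convolution gives Tweedie's formulas
\[
\E[W\mid W+\sigma\eps=y]=y+\sigma^2s(y),\qquad \operatorname{Var}(W\mid W+\sigma\eps=y)=\sigma^2v(y).
\]
In particular $v>0$, so $u<1$. The heat equation $\partial_\sigma f_\sigma=\sigma f_\sigma''$ gives $\partial_\sigma s=\sigma(s''+2ss')$. Using \eqref{eq:identity} and $M=\theta+\sigma^2s(\theta)$, we obtain
\begin{equation}\label{eq:flow}
\begin{aligned}
\partial_\sigma\theta&=-\sigma s,\\
\partial_\sigma M&=-\sigma s(1+\sigma^2s')+2\sigma s+\sigma^3(s''+2ss')=\sigma(sv+v'),
\end{aligned}
\end{equation}
where the right-hand sides are evaluated at $y=\theta(\sigma,\alpha)$.

\begin{lemma}\label{lem:semiconvex}
We have $u>0$ and $\sigma^2(\log u)''\ge-2(1-u)$ on $\R$.
\end{lemma}

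\begin{proof}
By scaling, take $\sigma=1$ and write $f=f_1$. In the product of two convolution integrals, substitute $a+b$ and $a-b$ for the two quality variables:
\[
f(y+\delta)f(y-\delta)=\frac1\pi\iint e^{-(y-a)^2}e^{-(\delta-b)^2}G_a(b)\,db\,da,\qquad G_a(b)=g(a+b)g(a-b).
\]
Differentiate twice in $\delta$ at $0$. The left side gives $2ff''-2f'^2=-2f^2u$, so
\[
f(y)^2u(y)=\int e^{-(y-a)^2}k(a)\,da,\qquad k(a)=\frac1\pi\int G_a(b)(1-2b^2)e^{-b^2}\,db .
\]
The function $G_a$ is even and log-concave, hence nonincreasing in $|b|$. Since $\int(1-2b^2)e^{-b^2}db=0$, we may replace $G_a(b)$ by $G_a(b)-G_a(1/\sqrt2)$ in the formula for $k$. The integrand is then nonnegative, so $k\ge0$.

The function $k$ is not almost everywhere zero, because $\log f$ is not affine. Hence $u>0$. Moreover $e^{y^2}f(y)^2u(y)=\int e^{2ay}e^{-a^2}k(a)\,da$ is log-convex in $y$. Its logarithm has second derivative $2-2u+(\log u)''$, which proves the inequality.
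\end{proof}

Since $s'<0$, the mode $c_\sigma$ is the unique zero of $s$. It is continuous in $\sigma$ by the implicit function theorem.

\begin{lemma}\label{lem:N}
If $y\ge c_\sigma+2\sigma$, then $s(y)v(y)+v'(y)\le0$.
\end{lemma}

\begin{proof}
Again take $\sigma=1$. As $s(y)<0$, we may assume that $v'(y)>0$. Put
\[
u_0=u(y),\qquad v_0=v(y),\qquad \ell=\frac{v'(y)}{u_0v_0}>0,\qquad U(r)=u(y-r).
\]
We must show that $-s(y)\ge u_0\ell$. Since $-s(y)=\int_{c_1}^yu\ge\int_0^2U$, it suffices to prove
\begin{equation}\label{eq:goal}
\int_0^2U(r)\,dr\ge u_0\ell .
\end{equation}

We have $(\log U)'(0)=v_0\ell>0$. Let $r_1\in(0,\infty]$ be the supremum of those $r$ for which $U\ge u_0$ on $[0,r]$. For $0\le r\le r_1$, Lemma~\ref{lem:semiconvex} gives $(\log U)''\ge-2v_0$, and hence $U(r)\ge u_0e^{v_0r(\ell-r)}$. If $r_1<\ell$, this would give $U(r_1)>u_0$, contrary to the definition of $r_1$. So $r_1\ge\ell$, and
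\begin{equation}\label{eq:parabola}
U(r)\ge u_0\big(1+v_0r(\ell-r)\big)\qquad\text{for }0\le r\le\ell .
\end{equation}

If $\ell\le2$, then \eqref{eq:goal} follows from $U\ge u_0$ on $[0,\ell]$. Suppose that $\ell>2$. From $U(1)<1$, \eqref{eq:parabola} and $1-u_0=v_0$ we get $u_0(\ell-1)\le1$. Equivalently, $v_0(\ell-1)\ge\ell-2$. Integrating \eqref{eq:parabola} now gives
\[
\int_0^2U\ge u_0\Big(2+v_0\big(2\ell-\tfrac83\big)\Big)\ge u_0\big(2+v_0(\ell-1)\big)\ge u_0\ell .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signs}}
\label{app:signs}

We have
\[
\Dh(\alpha)=\beta_B-\beta_A+\int_{\sigma_B}^{\sigma_A}\partial_\sigma\theta(\sigma,\alpha)\,d\sigma,\qquad \Dt(\alpha)=M(\sigma_A,\alpha)-M(\sigma_B,\alpha).
\]
By Lemma~\ref{lem:identity}, $\Dh$ is nonincreasing. For normal noise it is strictly decreasing, by \eqref{eq:flow} and $s'<0$.

Let $\alpha\le\alpha_-$. We claim that $\theta$ is nondecreasing and $M$ is nonincreasing in $\sigma\in[\sigma_B,\sigma_A]$. In case (S), center $W$ at $0$. The claim follows from Lemmas~\ref{lem:identity} and~\ref{lem:S} when $\alpha<1/2$, and $\theta=M=0$ when $\alpha=1/2$. In case (N), $\theta(\sigma,\alpha)\ge c_\sigma+2\sigma$ throughout the interval, and the claim follows from \eqref{eq:flow} and Lemma~\ref{lem:N}. This gives the signs on $(0,\alpha_-]$. The signs on $[\alpha_+,1)$ follow on replacing $W$ by $-W$ and $\alpha$ by $1-\alpha$, which negates both $\theta$ and $M$.

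It remains to prove strictness in case (S) with normal noise. By the same reflection, take $\alpha<1/2$. The function $\E\Phi((W-y)/\sigma)$ is real analytic in $(\sigma,y)\in(0,\infty)\times\R$, so $\theta(\cdot,\alpha)$ and $M(\cdot,\alpha)$ are real analytic. If $\Dt(\alpha)=0$, the monotone function $M(\cdot,\alpha)$ is constant on $[\sigma_B,\sigma_A]$, hence on $(0,\infty)$. The constant is positive, since $M(\sigma,\alpha)>M(\sigma,1/2)=0$. But $\E W=0$ gives
\[
\alpha M(\sigma,\alpha)\le\int_0^\alpha M(\sigma,x)\,dx=\E\Big[W\Big(\Phi\big(\tfrac{W-\theta}{\sigma}\big)-\Phi\big(\tfrac{-\theta}{\sigma}\big)\Big)\Big]\le\frac{\phi(0)\E W^2}{\sigma},
\]
which tends to $0$ as $\sigma\to\infty$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

For $t>0$ let $S(t,y)=\Pb(W+\sqrt t\,\eps\ge y)$, $f=-\partial_yS$ and $J=\partial_yf$. These functions are smooth, and real analytic in $y$. They satisfy $\partial_tS=-J/2$ and $\partial_tJ=\frac12\partial_y^2J$. The posterior mean is $y+tJ/f$. Call a zero of $J$ \emph{simple} if $\partial_yJ\ne0$ there.

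\emph{Step 1: $\partial_tJ=0$ at every simple zero $(t_0,y_0)$.}
As $t\downarrow t_0$, the function $(S(t,\cdot)-S(t_0,\cdot))/(t-t_0)$ converges in $C^1$ near $y_0$ to $-J(t_0,\cdot)/2$. For $t$ near $t_0$ it therefore changes sign at a point $y_t$, with $y_t\to y_0$.

Take $\sigma_A^2=t$, $\sigma_B^2=t_0$ and $\alpha_*=S(t_0,y_t)$. At the budget $S(t_0,y)$, the gap $\Dh$ has the sign of $S(t,y)-S(t_0,y)$. So $\Dh$ changes sign at $\alpha_*$, where both thresholds equal $y_t$. Since the rule is never harmful, Lemma~\ref{lem:criterion}(ii) forces $\Dt(\alpha_*)=0$. That is,
\[
\frac{tJ(t,y_t)}{f(t,y_t)}-\frac{t_0J(t_0,y_t)}{f(t_0,y_t)}=0 .
\]
Dividing by $t-t_0$ and passing to the limit gives $\partial_t(tJ/f)=0$ at $(t_0,y_0)$. As $J$ vanishes there, so does $\partial_tJ$.

\emph{Step 2: if $(t_0,y_0)$ is a simple zero, then $W$ is symmetric about $y_0$.}
The implicit function theorem gives a curve $(t,y(t))$ of simple zeros through this point. By Step~1, $y'(t)=-\partial_tJ/\partial_yJ=0$. So $J(t,y_0)=0$ for $t$ in an open interval. With $Z=W-y_0$, this reads
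\[
\E\big[Ze^{-Z^2/(2t)}\big]=0 .
\]
The two finite measures $\E[|Z|;\,\pm Z>0,\ Z^2\in\cdot\,]$ thus have Laplace transforms that agree on an interval. They are equal, so $Z$ is symmetric.

\emph{Step 3: every zero is simple.}
The analytic function $J(t_0,\cdot)$ is not identically zero. Suppose that it has a zero of order $n\ge2$ at $y_0$, with leading term $c(y-y_0)^n$. Since $\partial_t^j\partial_y^iJ=2^{-j}\partial_y^{i+2j}J$, Taylor's formula gives, locally uniformly in $z$ as $\delta\downarrow0$,
\[
\delta^{-n}J(t_0-\delta^2,y_0+\delta z)\to c\sum_{i+2j=n}\frac{n!}{i!\,j!}\Big(-\frac12\Big)^jz^i=c\,\mathrm{He}_n(z).
\]
The derivatives in $z$ converge as well. The Hermite polynomial $\mathrm{He}_n$ has $n$ simple real zeros. So $J(t_0-\delta^2,\cdot)$ has at least two simple zeros for small $\delta$. By Step~2, $W$ then has two centers of symmetry, which is impossible for a probability law.

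Each density $f(t,\cdot)$ attains a maximum. By Steps~2 and~3, $W$ is symmetric about that point, and it is the only critical point. Thus $W+\sqrt t\,\eps$ is unimodal for every $t>0$. Weak limits of unimodal laws are unimodal, so $W$ is unimodal. The last claim of the theorem follows by combining this with Theorem~\ref{thm:main}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:bound}}
\label{app:bound}

Write $p=p_A$, $q=p_B$, $C=1/\kappa=(1+\sqrt2)/2$ and $p_*=2-\sqrt2$. Define $z>0$ by $\Phi(-z)=p/2$.

\begin{lemma}\label{lem:Phi}
For all $\xi\ge0$, we have $p\,\Phi(\xi)+q\le C\big(p\,\Phi(\xi-z)+q\big)$.
\end{lemma}

\begin{proof}
Let $\Psi(\xi)$ be the left side minus the right side. Expanding gives
\begin{equation}\label{eq:Psi0}
\Psi(0)=\frac p2+q-C\Big(\frac{p^2}2+q\Big)=-\frac C2(p-p_*)^2 .
\end{equation}
We always have $\Phi(\xi)-\Phi(\xi-z)\le2\Phi(z/2)-1\le2\Phi(z)-1=q$. Hence $\Psi\le pq-(C-1)q$, which settles the case $p\le C-1$.

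Now let $p>C-1>0.2$. Then $z<1.3$, because $\Phi(-1.3)<0.1$. So $e^{z^2/2}<2.4<2C$, that is, $\phi(0)\le2C\phi(z)$. Put $z_0=\sqrt{2\log C}$ and $\xi_*=(z^2-z_0^2)/(2z)$. Then
\[
\Psi'(\xi)=p\,\phi(\xi)\big(1-e^{-z(\xi_*-\xi)}\big).
\]
If $z\le z_0$, then $\Psi$ is nonincreasing on $[0,\infty)$, and \eqref{eq:Psi0} finishes the proof.

If $z>z_0$, the maximum of $\Psi$ is at $\xi_*$, and $0<\xi_*\le z-z_0$. Using $1-e^{-r}\le r$ and the Mills bound $pz=2z\Phi(-z)\le2\phi(z)$, we get
\[
\Psi(\xi_*)-\Psi(0)\le\tfrac12\,pz\,\phi(0)\,\xi_*^2\le2C\phi(z)^2(z-z_0)^2 .
\]
On the other hand $z_0>0.6$, so $2\Phi(-z_0)<0.55<p_*$. Therefore
\[
p_*-p\ge2\big(\Phi(-z_0)-\Phi(-z)\big)\ge2\phi(z)(z-z_0).
\]
By \eqref{eq:Psi0}, $\Psi(0)\le-2C\phi(z)^2(z-z_0)^2$. Hence $\Psi(\xi_*)\le0$.
\end{proof}

\paragraph{Reduction to one variable}
By monotone convergence we may assume that $h$ is bounded. The mean of $h(W)$ among the selected is concave in $x_A$, by the argument given for $\Q$. So $\Qg_h\ge\min\{\Qobl_h,\Qdp_h\}$, and it suffices to treat demographic parity.

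Let $Y=W+\sigma_B\eps$ and $\tau=(\sigma_A^2-\sigma_B^2)^{1/2}$. The pair $(W,\wh_A)$ has the law of $(W,Y+\tau\eps')$, where $\eps'$ is an independent standard normal variable. Let $\theta$ be the group-oblivious threshold, and let $\theta_A,\theta_B$ be the thresholds under parity. Define
\[
o(y)=p\,\Phi\Big(\frac{y-\theta}\tau\Big)+q\,\mathbf 1_{y\ge\theta},\qquad
d(y)=p\,\Phi\Big(\frac{y-\theta_A}\tau\Big)+q\,\mathbf 1_{y\ge\theta_B}.
\]
Then $\E o(Y)=\E d(Y)=\alpha$. With $H(y)=\E[h(W)\mid Y=y]$,
\[
\alpha\,\Qobl_h=\E[H(Y)o(Y)],\qquad\alpha\,\Qdp_h=\E[H(Y)d(Y)].
\]
The function $H$ is nonnegative and nondecreasing, so it is an integral of indicators of upper half-lines. As $Y$ has no atoms, it suffices to prove that, for every $c\in[-\infty,\infty)$,
\begin{equation}\label{eq:tails}
D(c)\ge\kappa\,O(c),\qquad\text{where } D(c)=\E[d(Y);Y>c],\quad O(c)=\E[o(Y);Y>c].
\end{equation}
If $\theta_A=\theta_B$, then $d=o$. Otherwise $\theta$ lies strictly between the two. Below we write $\xi=(y-\theta)/\tau$.

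\paragraph{Case 1: $\theta_A<\theta<\theta_B$}
Here $d\ge o$ outside $[\theta,\theta_B)$, so it suffices to prove \eqref{eq:tails} for $c\in[\theta,\theta_B)$. Let
\[
a=\E\Big[\Phi\Big(\frac{Y-\theta}\tau\Big);Y>c\Big]\ge\tfrac12\Pb(Y>c).
\]
Then $O(c)=pa+q\Pb(Y>c)\le(2-p)a$. Also $\Pb(Y\ge\theta_B)=\alpha\ge O(c)$. Therefore
\[
D(c)\ge pa+q\alpha\ge\Big(\frac p{2-p}+1-p\Big)O(c)=\Big(\frac2{2-p}+(2-p)-2\Big)O(c)\ge(2\sqrt2-2)\,O(c).
\]

\paragraph{Case 2: $\theta_B<\theta<\theta_A$}
We first show that $o(y)\ge\Phi(\xi-z)$ for all $y$. For $\xi\ge0$ this follows from $o(y)\ge\Phi(\xi)$. For $\xi<0$, note that $\Phi(\xi-z)/\Phi(\xi)$ is nondecreasing in $\xi$, because $\Phi$ is log-concave, and that it equals $p$ at $\xi=0$. Taking expectations gives $\alpha\ge\Pb(\wh_A\ge\theta+z\tau)$. Hence $\theta_A\le\theta+z\tau$, and
\[
d(y)\ge p\,\Phi(\xi-z)+q\qquad\text{for }y\ge\theta_B .
\]
For $y\ge\theta$, Lemma~\ref{lem:Phi} now gives $d(y)\ge\kappa\,o(y)$. For $\theta_B\le y<\theta$,
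\[
d(y)-o(y)\ge q-p\big(\Phi(\xi)-\Phi(\xi-z)\big)\ge q-pq\ge0 .
\]
This proves \eqref{eq:tails} for $c\ge\theta_B$. For $c<\theta_B$ we have $d\le o$ on $(-\infty,c]$, so
\[
D(c)=\alpha-\E[d(Y);Y\le c]\ge\alpha-\E[o(Y);Y\le c]=O(c).
\]

\paragraph{Sharpness}
Let $W$ be Bernoulli with mean $\rho<1/2$, and let $p=p_*$. Choose the budget so that the group-oblivious threshold is $1/2$. Let $\sigma_B\to0$ and $\sigma_A\to\infty$. Then
\[
\alpha\to\bar\alpha=\frac p2+q\rho>\rho,\qquad\alpha\,\Qobl\to\rho\Big(\frac p2+q\Big).
\]
By \eqref{eq:smallnoise}, $L_B(\alpha)\to\rho$. The total variation distance between the laws of $\wh_A$ given $W=0$ and given $W=1$ tends to $0$, so $L_A(\alpha)\to\rho\bar\alpha$. Thus
\[
\frac{\Qdp}{\Qobl}\to\frac{p\bar\alpha+q}{p/2+q}.
\]
As $\rho\to0$ this tends to $(p^2/2+q)/(p/2+q)$, which equals $1/C=\kappa$ by \eqref{eq:Psi0}. \qed

\end{document}
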